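# Under Convex Congestion, Cooperation on Spectrum Alone Secures Half of the Cartel Profit for Any Number of Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close service providers (SPs) can come to a price-fixing cartel when they may agree only on spectrum. We consider $N$ SPs that bargain over the spectrum on which they operate and then choose access fees individually. Each end user (EU) buys at most one plan, and the EUs' values have an arbitrary distribution with finite mean. All subscribers of an SP bear the same congestion cost, which is convex in the subscriptions per unit of spectrum. The average cost of spectrum is nondecreasing. We prove that some spectrum agreement gives the SPs at least half of the cartel profit in every pure, mixed or correlated equilibrium of the fee game. We also determine the exact worst-case share for every congestion function. For linear congestion it is one half, and there are markets in which, as $N\to\infty$, bargaining gives the SPs half of the available surplus and the EUs none. If quality depends on spectrum but not on subscriptions, the worst-case share of cartel revenue is $\Theta(1/\log N)$, provided that the EUs' sensitivities to quality lie in a fixed positive range. Finally, under congestion, no mandated minimum on total spectrum can hold the SPs below one eighth of the cartel revenue.

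## 1 Introduction

### 1.1 Motivation and Overview

A mobile network operator (MNO) may lease spectrum to any number of mobile virtual network operators (MVNOs), but it may not agree with them on the fees they charge. The reasoning behind this rule is that competition in fees protects the end users (EUs), and protects them better as the number of service providers (SPs) grows. However, the SPs that divide the spectrum also determine the conditions under which they will compete.

We measure the protection that remains by comparing these SPs with a cartel, which chooses both spectrum and fees. What share of the cartel's profit can they obtain through spectrum alone? One might expect the share to vanish when there are many SPs. We show that under convex congestion it never falls below one half.

### 1.2 Relation with the Work of Chen, Sarkar and Lotfi

We use the sequence of decisions proposed by Chen, Sarkar and Lotfi [1], which builds on the non-cooperative model in [2]. Spectrum and money flows are settled by Nash bargaining, after which fees are set non-cooperatively. In [1], one MNO and one MVNO serve EUs that are uniformly distributed on a Hotelling line. Without an outside option, the two SPs acquire only the mandated minimum of spectrum, and in the interior solutions one of them receives all of it. The authors call this outcome collusive. They list arbitrary numbers of SPs, non-uniform EUs, distinct transaction costs and general transport costs as open directions.

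We allow all four, and we quantify how collusive the outcome can be. Our model does not literally contain that of [1]. There, transport costs depend on spectrum *shares*, and the SPs have other spectrum outside the agreement. Here, an SP that receives no spectrum cannot serve, and its transport cost depends on its spectrum per subscriber (Section 2) or on its spectrum alone (Section 3).

### 1.3 Positioning vis-a-vis the State-of-the-Art

Capacity is a classical means of committing to high prices [3]. Eső, Nocke and White [4] study the profit-maximizing division of capacity among Cournot firms. Rey and Salant [5] study how a regulator should allocate an essential input. Cooperation in investment combined with competition in sales appears in [6] and, for network sharing, in [7].

Price competition under congestion is analyzed in [8], with individually chosen capacities in [9], [10], [11], and for spectrum allocation in [12]. These works treat services that differ only in price and congestion, and focus on the existence and efficiency of equilibria. The idea that a private operator charges for the congestion its customers cause goes back to Knight [13], and our construction relies on it.

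A related literature considers platforms that control visibility but not prices. Zheng and Srikant [14] find the best set of competing sellers to display under logit demand. The works [15], [16] give approximation guarantees when prices clear the market.

To our knowledge, no earlier work determines the share of cartel profit that an agreement on capacity guarantees for arbitrary unit-demand populations. In this generality, revenues need not be quasiconcave and the fee game need not have a pure equilibrium. Our lower bounds therefore use dominance arguments in place of first-order conditions.

We borrow three techniques: elimination of dominated prices in the spirit of [17], random exponential shifts from graph decomposition [18], and the observation, attributed to Nisan in [19], that proportional discounts move buyers toward dearer items.

### 1.4 Contribution

In the base case (Section 2), congestion is convex and equally costly to all EUs, and the average cost of spectrum is nondecreasing. We give an explicit allocation that secures a share $\alpha\ge 1/2$ of the cartel profit in every equilibrium (Theorem 2). The share depends only on the congestion functions. It equals $k/(k+1)$ for congestion $z^k$ with $k\ge1$, whatever the number of SPs and the distribution of values.

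We then prove that $\alpha$ is the exact worst-case share for every congestion function (Theorem 3 and Corollary 1). In the markets that show this, the EUs' surplus under bargaining tends to zero as $N\to\infty$. If the available spectrum were handed out equally, they would receive almost all of the surplus.

Next, we consider transport costs that do not depend on subscriptions (Section 3). When sensitivities to quality lie in a fixed positive range, the worst-case share of revenue is $\Theta(1/\log N)$. Thus congestion is what makes the guarantee independent of $N$.

Finally, we examine the remedy considered in [1], a mandated minimum acquisition (Section 4). In the congestion model, the SPs can meet any such mandate and retain one eighth of the cartel revenue. We do not claim that this last constant is optimal.

## 2 Base Case

We formulate the game in Section 2.1, derive properties of its equilibria in Section 2.2, and characterize the worst-case share in Section 2.3. Section 2.4 gives an example.

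### 2.1 Model

**SPs.** The MNO is SP$_1$, and SP$_2,\dots,$SP$_N$ are MVNOs. An *allocation* is a vector $I\ge0$ with $|I|=\sum_i I_i\le M$, where SP$_i$ uses the amount $I_i$. The regulator charges $C(|I|)$. We assume that $C$ is continuous and nonnegative, that $C(0)=0$, and that $C(y)/y$ is nondecreasing. This includes free spectrum and the cost $\gamma y^2$ of [1].

Fees and values are measured net of each SP's transaction cost, so these costs may differ. SP$_i$ chooses a fee $p_i\in[0,\infty]$, where $\infty$ means that it makes no offer. If it attracts a mass $n_i$ of EUs, its *revenue* is $p_in_i$, with $\infty\cdot0=0$. Its payoff is $\pi_i=\mathbb E[p_in_i]+\theta_i$, where the lump-sum transfers satisfy $\sum_i\theta_i=-C(|I|)$.

**EUs.** There is a unit mass of EUs. Their values $v\in\mathbb R^N$ have a distribution $\mu$ with $\int\max(0,v_1,\dots,v_N)\,d\mu<\infty$. Atoms and correlations are allowed. An EU obtains utility $v_i-P_i$ from SP$_i$, where the *delivered price* is
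$$P_i=p_i+t_i(n_i/I_i),\qquad P_i=\infty\ \text{ if } I_i=0. \tag{1}$$
The transport cost $t_i:[0,\infty)\to[0,\infty)$ represents congestion. It is convex, continuously differentiable and strictly increasing, with $t_i(0)=0$. The outside option is option $0$, with $v_0=P_0=0$.

Let $D(P)$ be the set of subscription vectors $n$ that arise when every EU selects a best option at prices $P$, with ties split arbitrarily. The *EU surplus* is $S(P)=\int\max_{0\le i\le N}(v_i-P_i)\,d\mu$.

The game has three stages.

- **Stage 1:** The SPs select $(I,\theta)$ by Nash bargaining. They maximize $\prod_i(\pi_i-d_i)^{w_i}$ subject to $\pi_i\ge d_i$. Here $d_i$ are given disagreement payoffs, and the bargaining powers $w_i>0$ sum to $1$.
- **Stage 2:** Each SP selects its own fee.
- **Stage 3:** The EUs subscribe, so that (1) holds and $n\in D(P)$.

**Definition 1.** An *equilibrium* under $I$ is a random fee vector such that no SP$_i$ can increase its expected revenue by replacing $p_i$ with a measurable function of $p_i$. An allocation $I$ *secures* $X$ if $\mathbb E\sum_ip_in_i-C(|I|)\ge X$ in every equilibrium under $I$.

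These are the correlated equilibria of Stage 2. They include all pure and mixed Nash equilibria.

**Definition 2.** Fix any rule that selects an equilibrium for each allocation. An *equilibrium-type solution* is a solution of Stage 1 together with the selected equilibrium. Its total payoff is denoted by $\pi^*$.

Transfers are unrestricted, so, as in [1, Theorems 3 and 4], an equilibrium-type solution maximizes the total payoff, and $\pi_i=d_i+w_i(\pi^*-\sum_jd_j)$. In particular, $\pi^*\ge X$ whenever some allocation secures $X$.

**Definition 3.** The *cartel profit* $\Pi^c$ is the maximum of $\sum_ip_in_i-C(|I|)$ over all allocations and all fee vectors.

### 2.2 Properties of the equilibria

We begin with a comparison principle for delivered prices.

**Lemma 1.** *Let $n\in D(P)$, $n^*\in D(P^*)$ and $0\le\delta<\infty$. Suppose that $n_i<n_i^*$ for every SP with $P_i<P_i^*-\delta$. Then $P_i\ge P_i^*-\delta$ for all $i$.*

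*Proof.* Suppose that $A=\{i:P_i<P_i^*-\delta\}$ is nonempty. Note that $0\notin A$. If an EU selects $i\in A$ at $P^*$, then for every option $j\notin A$,
$$v_i-P_i>v_i-P_i^*+\delta\ge v_j-P_j^*+\delta\ge v_j-P_j .$$
This EU therefore selects an SP in $A$ at $P$. Hence $\sum_{i\in A}n_i\ge\sum_{i\in A}n_i^*$, which contradicts the hypothesis. ∎

The next lemma is proved in Appendix A.

**Lemma 2.**

1. *For each $(I,p)$, Stage 3 has a unique outcome $(n,P)$.*
2. *If one SP raises its fee, no delivered price falls and no other SP loses subscriptions.*
3. *Revenues are continuous in $(I,p)$. Hence $\Pi^c$ is attained, and every allocation has a mixed Nash equilibrium.*

**Remark 1.** Suppose the rule in Definition 2 selects a most profitable mixed Nash equilibrium. By continuity and compactness, the total payoff then attains its maximum. An equilibrium-type solution exists exactly when this maximum is at least $\sum_id_i$.

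Let $g_i(z)=zt_i'(z)$. This is the congestion cost that a marginal subscriber imposes on the others, and it is strictly increasing in $z$. Define
$$\alpha=\min_i\ \inf_{z>0}\ \frac{g_i(z)}{t_i(z)+g_i(z)} . \tag{2}$$
Convexity gives $t_i\le g_i$, so $\alpha\ge1/2$.

For $P\ge0$, let $z_i(P)$ be the unique solution of $t_i(z)+g_i(z)=P$, and put
$$f_i(P)=g_i(z_i(P))=P-t_i(z_i(P)).$$
The functions $f_i(P)$ and $P-f_i(P)$ are continuous and strictly increasing, and $f_i(P)\ge\alpha P$.

**Lemma 3.**

1. *For $P>0$, the function $p\mapsto p\,t_i^{-1}(P-p)$ on $[0,P]$ is maximized at $f_i(P)$ and is strictly increasing on $[0,f_i(P)]$.*
2. *Suppose that $P_i<\infty$ and $p_i<\hat p\le f_i(P_i)$. Then raising the fee of SP$_i$ to $\hat p$ strictly increases its revenue and decreases no other revenue.*

*Proof.* With $z=t_i^{-1}(P-p)$, the function in part 1 is $z(P-t_i(z))$. Its derivative $P-t_i(z)-g_i(z)$ is strictly decreasing and vanishes at $z_i(P)$. This proves part 1.

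For part 2, the new delivered price satisfies $P_i'\ge P_i$ by Lemma 2. The new revenue is therefore
$$I_i\,\hat p\,t_i^{-1}(P_i'-\hat p)\ \ge\ I_i\,\hat p\,t_i^{-1}(P_i-\hat p)\ >\ I_i\,p_i\,t_i^{-1}(P_i-p_i)=p_in_i .$$
The other SPs keep their fees and lose no subscriptions. ∎

We now show that a spectrum agreement can place any desired floor under the delivered prices.

**Theorem 1.** *Let $P^*\in[0,\infty]^N$ and $n^*\in D(P^*)$. Call SP$_i$ a* seller *if $n_i^*>0$ and $P_i^*>0$. Give each seller the amount*
$$I_i=n_i^*/z_i(P_i^*). \tag{3}$$
*Give arbitrary amounts to the SPs with $P_i^*=0$, and nothing to the remaining SPs. Then, in every equilibrium under $I$:*

1. *almost surely, $P_i\ge P_i^*$ for all $i$;*
2. *each seller has expected revenue at least $f_i(P_i^*)\,n_i^*\ge\alpha P_i^*n_i^*$.*

*Proof.* For a seller, put $p_i^*=f_i(P_i^*)$. Then $P_i^*=p_i^*+t_i(n_i^*/I_i)$.

**Step 1.** We claim that for every fee vector and every $\delta\ge0$,
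$$p_i\ge p_i^*-\delta\ \text{ for all sellers}\quad\Longrightarrow\quad P_i\ge P_i^*-\delta\ \text{ for all } i. \tag{4}$$
Indeed, an SP with $P_i<P_i^*-\delta$ has spectrum and has $P_i^*>0$, so it is a seller. It satisfies
$$t_i(n_i/I_i)=P_i-p_i<P_i^*-p_i^*=t_i(n_i^*/I_i).$$
Thus $n_i<n_i^*$, and Lemma 1 applies.

**Step 2.** Fix an equilibrium. Let $\delta\ge0$ be the least number such that, almost surely, $p_i\ge p_i^*-\delta$ for all sellers. Suppose $\delta>0$. Take a seller $i$ whose fee has essential infimum $p_i^*-\delta$. Fees are nonnegative, so $\delta\le p_i^*<P_i^*$.

Put $\hat p=f_i(P_i^*-\delta)$. Since $P-f_i(P)$ is strictly increasing, $\hat p>p_i^*-\delta$. The event $p_i<\hat p$ therefore has positive probability. On this event, (4) gives $\hat p\le f_i(P_i)$ almost surely. By Lemma 3, the deviation $p_i\mapsto\max(p_i,\hat p)$ is strictly profitable, which is a contradiction. Hence $\delta=0$, and part 1 follows from (4).

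**Step 3.** Let a seller $i$ deviate to the constant fee $p_i^*$. The hypothesis of (4) still holds with $\delta=0$. So $P_i\ge P_i^*$, and hence $n_i\ge n_i^*$. The deviation earns at least $p_i^*n_i^*$, and so does the equilibrium. ∎

### 2.3 Characterizing the share of the cartel profit

Our main result applies Theorem 1 to the cartel's delivered prices.

**Theorem 2.** *In the model of Section 2.1, let $(I^c,p^c)$ be an optimal cartel plan. There is an allocation $I\le I^c$ that secures $\alpha\Pi^c$. In every equilibrium under $I$, each SP earns in expectation at least a share $\alpha$ of its cartel revenue, and no EU is better off than under the cartel. Consequently, every equilibrium-type solution satisfies*
$$\pi^*\ \ge\ \alpha\,\Pi^c\ \ge\ \tfrac12\,\Pi^c .$$

*Proof.* The case $I^c=0$ is trivial, so assume $|I^c|>0$. Let $(n^c,P^c)$ be the cartel's outcome, and put $R_i=p_i^cn_i^c$. Put $\bar\gamma=C(|I^c|)/|I^c|$. Then $C(y)\le\bar\gamma y$ for $y\le|I^c|$, and
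$$\Pi^c=\sum_i(R_i-\bar\gamma I_i^c).$$

**Step 1: each term of this sum is nonnegative.** The cartel could withdraw SP$_i$ and not acquire $I_i^c$. By Lemma 2, it would lose at most $R_i$ in revenue, and it would save at least $\bar\gamma I_i^c$. Optimality gives $R_i\ge\bar\gamma I_i^c$. In particular, the terms with $n_i^c=0$ vanish.

**Step 2: the allocation.** Apply Theorem 1 with $(P^*,n^*)=(P^c,n^c)$, and give spectrum only to the sellers. These are exactly the SPs with $n_i^c>0$. For a seller, write
$$z_i^c=n_i^c/I_i^c,\qquad z_i^*=z_i(P_i^c),\qquad p_i^*=f_i(P_i^c).$$
Lemma 3(2) and the optimality of the cartel give $p_i^c\ge p_i^*$. Since $p_i^c+t_i(z_i^c)=p_i^*+t_i(z_i^*)$, we have $z_i^c\le z_i^*$. Thus
$$\lambda_i:=I_i/I_i^c=z_i^c/z_i^*\le1 .$$
The claims about individual revenues and about the EUs follow from Theorem 1, because $P_i^c\ge p_i^c$.

**Step 3: the profit.** We have $p_i^*\ge\alpha p_i^c$. Lemma 3(1) also gives $p_i^*z_i^*\ge p_i^cz_i^c$, that is, $p_i^*\ge\lambda_ip_i^c$. With $m_i=\max(\alpha,\lambda_i)$, Step 1 yields
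$$p_i^*n_i^c-\bar\gamma I_i\ \ge\ m_iR_i-\lambda_i\bar\gamma I_i^c\ \ge\ m_i(R_i-\bar\gamma I_i^c)\ \ge\ \alpha(R_i-\bar\gamma I_i^c).$$
Sum over the sellers, and use $C(|I|)\le\bar\gamma|I|$ together with Theorem 1. ∎

**Remark 2.** The agreement requires no monitoring of fees, no punishments and no per-subscriber payments. It reproduces the cartel's delivered prices by replacing part of each fee with congestion. The SPs may find a still more profitable allocation, so Theorem 2 does not by itself describe how the EUs fare at the bargaining solution. The next theorem does so for a family of markets.

**Theorem 3.** *Let all SPs have the same congestion function $t$, as in Section 2.1. Fix $\zeta>0$, and put $F=\zeta t'(\zeta)$ and $V=t(\zeta)+F$. There are markets with $N$ SPs, free spectrum and $M=N$ such that, as $N\to\infty$:*

1. *the largest possible total surplus and the cartel profit both tend to $V$;*
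2. *no equilibrium under any allocation gives the SPs more than $F+o(1)$;*
3. *along every sequence of equilibrium-type solutions, $\pi^*\to F$ and the expected EU surplus tends to $0$;*
4. *if each SP instead holds one unit of spectrum, the expected EU surplus tends to $V$ along every sequence of equilibria.*

The proof is in Appendix B. Taking the infimum over $\zeta$ and combining with Theorem 2 gives the exact worst case.

**Corollary 1.** *Consider all markets of Section 2.1 with common congestion function $t$ and $\Pi^c>0$. The infimum of $\pi^*/\Pi^c$ over their equilibrium-type solutions is*
$$\inf_{z>0}\frac{zt'(z)}{t(z)+zt'(z)} .$$
*For $t(z)=z^k$ with $k\ge1$, this equals $k/(k+1)$.*

**Remark 3.** Take $t(z)=z$ in Theorem 3. In the limit, the EUs receive nothing whether the SPs fix fees or only bargain over spectrum. The ban on price fixing then has a single effect: half of the total surplus is lost to congestion, while free spectrum remains unused.

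### 2.4 A numerical example

Let $N=10$ and $t_i(z)=z$, and let spectrum be free. Each EU values a uniformly random pair of SPs at $1$ and the others at $0$. The cartel profit approaches $1$ as $M$ grows.

An allocation that gives all spectrum to one SP earns at most $0.2$, since only a fifth of the EUs value that SP. Theorem 1, with $P_i^*=1$ and $n_i^*=0.1$, prescribes $I_i=0.2$ for every SP and secures $0.5$. Thus all-or-nothing allocations cannot deliver the guarantee of Theorem 2.

## 3 Transport Costs That Do Not Depend on Subscriptions

In [1], spectrum changes an SP's quality regardless of how many EUs it serves, and EUs differ in their sensitivity to quality. We now study a model with these two features. An EU has values $v$ as before and sensitivities $x\in[\eta,1]^N$, where $\eta>0$. The joint distribution of $(v,x)$ is otherwise arbitrary. The utility from SP$_i$ is
$$v_i-p_i-x_i\,t_i(I_i).$$
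Here $t_i:[0,M]\to[0,\infty]$ is continuous and nonincreasing, and is infinite exactly at $0$. Ties may be broken by any rule. Equilibria exist, for example, when $v$ has a density given $x$, since revenues are then continuous in the fees.

**Theorem 4.**

1. *Let $(I^c,p^c)$ be any plan, with total revenue $R$. There are an allocation $I\le I^c$ and numbers $r_i$ with*
$$\sum_i r_i\ \ge\ \frac{\eta\,R}{16\ln(9N)}$$
*such that each SP$_i$ has a fee that earns at least $r_i$ whatever the others charge. In particular, every equilibrium under $I$ has expected total revenue at least $\sum_i r_i$.*
2. *For every $N\ge2$, there is a market with $x\equiv1$ and free spectrum in which every equilibrium under every allocation earns at most $3/\ln N$ times the cartel revenue.*

The proof is in Appendix C.

**Remark 4.** Without congestion, an SP that undercuts its rivals can serve every EU it attracts at no loss of quality. The SPs must then soften competition by creating gaps in quality. Random gaps of relative size $1/\log N$ work for every population, and part 2 shows that this order cannot be improved.

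## 4 Generalization: A Minimum Acquisition Mandated by the Regulator

We return to the base case and remove the upper limit $M$. As in [1], the regulator now requires $|I|\ge L_0$. Every acquired unit must be held by some SP and lowers the congestion of that SP, so spectrum cannot be left idle. Since Theorem 2 relies on scarcity, a large $L_0$ might be expected to defeat it.

Define
$$R^\circ=\max\Big\{\sum_iP_in_i:\ P\in[0,\infty]^N,\ n\in D(P)\Big\}.$$
This is the revenue of a cartel that faces no congestion. It bounds the revenue of a cartel with any amount of spectrum.

**Theorem 5.** *For every market of the base case there is a finite $L_1$ with the following property. For each $L\ge L_1$, some allocation with $|I|=L$ has expected total revenue at least $R^\circ/8$ in every equilibrium. The holdings of all but one SP in this allocation do not depend on $L$.*

The proof is in Appendix D. The SPs can thus meet any mandate by acquiring $\max(L_0,L_1)$ and placing the excess with one SP. The theorem concerns revenue: the mandate still raises their spending on spectrum.

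**Remark 5.** The MNO's ability to lease the excess to an MVNO is essential. Consider the following population, in which all unspecified values are $0$.

- A mass $3/4$ values SP$_1$ at $2$.
- For $k=2,\dots,N$, a mass $2^{-k-1}$ values both SP$_1$ and SP$_k$ at $2^k$.

The prices $P_1=\infty$ and $P_k=2^k$ show that $R^\circ\ge(N-1)/2$. Suppose the MNO keeps so much spectrum that $t_1(1/I_1)<1/2$. It earns at least $9/8$ at the fee $3/2$, and less than $1$ at any fee above $2$. Hence $p_1\le2$ and $P_1<5/2$ in every equilibrium. No EU values another SP above SP$_1$, so the total revenue is below $5/2$ for every $N$.

## 5 Conclusions and Future Research

We have compared SPs that agree only on spectrum with a cartel that also fixes fees. Under convex congestion that all EUs weigh equally, and nondecreasing average spectrum cost, the worst-case share of the cartel profit is exactly (2). It is never below one half. Without congestion, the worst-case share of revenue is of order $1/\log N$ for sensitivities in a fixed positive range. Under congestion, a mandate on total spectrum leaves the SPs a constant share of revenue. This suggests that a regulator must also consider who holds the spectrum.

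Future research includes determining 1) the exact share for each fixed $N$, since Theorem 3 is asymptotic, 2) the best constants in Theorems 4 and 5, 3) the share when EUs differ in their sensitivity to congestion, and 4) the share when SPs own spectrum that the agreement cannot cover.

## Appendix A: Proof of Lemma 2

The set $D(P)$ is nonempty and convex. By the max-flow min-cut theorem, a probability vector $(n_0,\dots,n_N)$ belongs to $D(P)$ if and only if, for every set $A$ of options,
$$\sum_{i\in A}n_i\le\mu\{v:\text{some best option at }P\text{ lies in }A\}.$$
The right side is upper semicontinuous in $P\in[0,\infty]^N$, so $D$ has a closed graph. Let $P(n)$ be given by (1). Kakutani's theorem, applied to $n\mapsto D(P(n))$, gives an outcome of Stage 3.

Let $p'\ge p$, and let $(n',P')$ and $(n,P)$ be outcomes for these fees. If $P_i'<P_i$, then (1) gives $n_i'<n_i$. Lemma 1 with $\delta=0$ therefore yields $P'\ge P$. By (1), an SP whose fee is unchanged has $n_i'\ge n_i$. This proves part 2, and taking $p'=p$ proves uniqueness.

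For continuity, let $(I^k,p^k)\to(I,p)$. Pass to a subsequence along which the outcomes converge to some $(n,P)$. Then $n\in D(P)$. If $I_i>0$ and $p_i<\infty$, equation (1) passes to the limit. Every other SP has $n_i=0$, since $n_i>0$ would force $P_i=\infty$. Setting the delivered prices of these SPs to $\infty$ leaves the EUs' choices optimal. Thus $n$ is the unique subscription vector at $(I,p)$, and subscriptions are continuous.

Revenues are also continuous at $p_i=\infty$, because $p_in_i\le p_i\,\mu(v_i\ge p_i)\to0$. The set of plans is compact, so $\Pi^c$ is attained. The same argument shows that $R^\circ$ is attained. Finally, a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium [20]. ∎

## Appendix B: Proof of Theorem 3

Put $\sigma=V/\ln N$ and $v_i=\sigma(\epsilon_i-\epsilon_0)$, where $\epsilon_0,\dots,\epsilon_N$ are independent standard Gumbel variables. The logit formulas [21] give
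$$n_i=n_0e^{-P_i/\sigma},\qquad n_0=\Big(1+\sum_{i\ge1}e^{-P_i/\sigma}\Big)^{-1},\qquad S(P)=-\sigma\ln n_0. \tag{5}$$
Note that $Ne^{-V/\sigma}=1$. The total value that the EUs receive is at most $S(0)$, so
$$S(P)+\sum_iP_in_i\le\sigma\ln(N+1)\longrightarrow V. \tag{6}$$

We drop the subscripts from $g_i$, $z_i(\cdot)$ and $f_i$. Put $h=g\circ t^{-1}$. This function is continuous and strictly increasing, and $h(V-F)=F$. We will repeatedly use
$$t(b)-t(a)=\int_a^b g(z)\frac{dz}{z}\le g(b)\ln\frac ba\qquad(0<a\le b). \tag{7}$$

**Step 1: lower bounds.** Fix a small $\varepsilon>0$. Let the cartel use $I_i=1$ and $p_i=V-2\varepsilon$. By symmetry, $n_i\le1/N$, so $P_i\le V-\varepsilon$ for large $N$. Then $n_0\to0$ by (5). Together with (6), this proves part 1.

Next, apply Theorem 1 with $P_i^*=V-\varepsilon$. The allocation uses at most $1/z(V-\varepsilon)$ units, so it is feasible for large $N$. It secures $f(V-\varepsilon)(1-o(1))$. Since $f$ is continuous and $f(V)=F$, we obtain $\liminf\pi^*\ge F$.

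**Step 2: almost all revenue is earned by small SPs.** Fix $\delta\in(0,1)$ and $\tau\in(0,1/4)$. At a given fee vector, call SP$_i$ *regular* if $n_i\le\tau$ and $P_i\le V+\delta$.

If $n_i>\tau$, then $P_i\le\sigma\ln(1/\tau)$ by (5). The SPs with $P_i>V+\delta$ have total subscription at most $e^{-\delta/\sigma}$. For $\sigma\le V$, their total revenue is at most $(V+\delta)e^{-\delta/\sigma}$, because $ye^{-y/\sigma}$ decreases for $y\ge\sigma$. The irregular SPs therefore earn at most
$$\sigma\ln(1/\tau)+(V+\delta)e^{-\delta/\sigma}=o(1) \tag{8}$$
in total, uniformly over allocations and fee vectors.

**Step 3: the effect of a fee cut.** Put $K=1+h(V+2)$, and choose $\tau$ so small that $-K\ln(1-4\tau)\le\delta^2/(2K)$. Take $N$ so large that $\sigma\le\delta/2$ and $e^{-\delta/\sigma}\le1/4$.

Let a regular SP$_i$ with $p_i\ge\delta$ cut its fee by $\delta$, and mark the new outcome with primes. Put $H=h(P_i-p_i+\delta)$. We claim that
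$$y:=\ln\frac{n_i'}{n_i}\ \ge\ \bar y:=\frac{\delta}{H+\delta}. \tag{9}$$
Since $\delta/K\le\bar y\le1$, we may assume $y<1$.

By Lemma 2 and (5), no option other than $i$ gains EUs. Thus $y\ge0$ and $u:=\sigma\ln(n_0/n_0')\ge0$. Equation (5) gives
$$\delta=\sigma y+\big[t(n_i'/I_i)-t(n_i/I_i)\big]+u .$$
The bracket is therefore at most $\delta$, which implies $g(n_i'/I_i)\le H$. By (7),
$$\delta\le(H+\delta/2)\,y+u. \tag{10}$$

We next bound $u$. For an SP $j\ne i$ with $P_j\le V+\delta$, equations (5) and (7) give
$$u=\sigma\ln\frac{n_j}{n_j'}+t(n_j/I_j)-t(n_j'/I_j)\le K\ln\frac{n_j}{n_j'} .$$
The inequality $u\le K\ln(n_0/n_0')$ also holds. These SPs and the outside option hold a mass of at least $1-\tau-e^{-\delta/\sigma}\ge1/2$. Everything they lose goes to SP$_i$, so
$$\tfrac12(1-e^{-u/K})\le n_i'-n_i\le(e-1)\tau\le2\tau .$$
Hence $u\le\delta^2/(2K)\le\delta\bar y/2$. Substituting this and $\delta=(H+\delta)\bar y$ into (10) proves (9).

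**Step 4: the limiting equilibrium condition.** Take any allocation and any equilibrium for each $N$. Define a measure on $\{(p,P):0\le p\le P<\infty\}$ by
$$\nu_N(B)=\mathbb E\sum_ip_in_i\,\mathbf 1\{(p_i,P_i)\in B\}.$$
Its total mass is the expected revenue. By (6) and (8), every subsequence has a further subsequence that converges weakly to a measure $\nu$ on $T=\{0\le p\le P\le V\}$. The total subscription is at most $1$, so lower semicontinuity gives
$$\int p^{-1}\,d\nu\le1. \tag{11}$$

Let $\varphi:[0,\infty)\to[0,1]$ be continuous and vanish on $[0,b]$ for some $b>0$. Take $\delta<\min(1,b/2)$, with $\tau$ as in Step 3. Consider an SP with $b\le p_i<\infty$ that cuts its fee by $\delta$. If it is regular, (9) shows that its revenue changes by
$$p_in_i\big[(1-\delta/p_i)e^y-1\big]\ \ge\ p_in_i\big[y+\ln(1-\delta/p_i)\big]\ \ge\ \delta\,p_in_i\,\kappa_\delta(p_i,P_i),$$
where
$$\kappa_\delta(p,P)=\frac1{h(P-p+\delta)+\delta}-\frac1{p-\delta}.$$
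If it is irregular, it loses at most $p_in_i$.

In equilibrium, the expected change conditional on $p_i$ is almost surely nonpositive. Multiply by $\varphi(p_i)$, take expectations and sum over $i$. Since $|\kappa_\delta|\le1/\delta$ for $p\ge b$, the bound (8) gives $\int\varphi\kappa_\delta\,d\nu_N\le o(1)$. The integrand is bounded and continuous, so $\int\varphi\kappa_\delta\,d\nu\le0$.

As $\delta\downarrow0$, the function $\kappa_\delta$ increases, and it is at least $-2/b$ for $p\ge b$. Monotone convergence yields, with $1/0=\infty$,
$$\int\varphi(p)\Big[\frac1{h(P-p)}-\frac1p\Big]d\nu\le0. \tag{12}$$

**Step 5: parts 2 and 3.** If $(p,P)\in T$ and $p>F$, then $h(P-p)\le h(V-F)=F<p$. The bracket in (12) is thus positive there. Taking $\varphi$ positive exactly on $(F,\infty)$ gives $\nu\{p>F\}=0$. By (11),
$$\nu(T)\le F\int p^{-1}d\nu\le F. \tag{13}$$
The allocations and equilibria were arbitrary, so part 2 follows.

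Now consider equilibrium-type solutions. Step 1 and part 2 give $\pi^*\to F$. Equality then holds in (13), so $\nu$ is concentrated on $p=F$. On this line, the bracket in (12) is nonnegative and vanishes only at $P=V$. Hence $\nu$ is a point mass of weight $F$ at $(F,V)$. This holds for every subsequential limit, so
$$\liminf\ \mathbb E\sum_iP_in_i\ \ge\ \int\frac Pp\,d\nu=V .$$
By (6), $\mathbb E\,S(P)\to0$. This proves part 3.

**Step 6: part 4.** Let $I_i=1$ for all $i$, and fix $\varepsilon>0$. Hold the other fees fixed, and let SP$_i$ raise its fee from $\varepsilon$ to a finite $p>\varepsilon$. Mark the new outcome with primes, and put $y=\ln(n_i/n_i')\ge0$. By (5),
$$p-\varepsilon=\sigma y+\big[t(n_i)-t(n_i')\big]+\sigma\ln(n_0'/n_0).$$
The other SPs lose no subscriptions, so $n_0'-n_0\le n_i-n_i'\le n_iy\le n_0y$. Thus $\ln(n_0'/n_0)\le y$. Also $n_i\le e^{-\varepsilon/\sigma}$. For large $N$, (7) now gives
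$$p-\varepsilon\le\big(2\sigma+g(e^{-\varepsilon/\sigma})\big)y\le\varepsilon y .$$
Hence $y\ge p/\varepsilon-1>\ln(p/\varepsilon)$, which means $pn_i'<\varepsilon n_i$. The fee $\infty$ also earns less than $\varepsilon n_i$.

In equilibrium, all fees are therefore at most $\varepsilon$. For large $N$ this implies $P_i\le2\varepsilon$, since otherwise $P_i\le\varepsilon+t(e^{-2\varepsilon/\sigma})<2\varepsilon$. By (5), $S(P)\ge V-2\varepsilon$. Together with (6), this proves part 4. ∎

## Appendix C: Proof of Theorem 4

**Part 1.** Assume $R>0$. Let $A$ be the set of SPs with positive revenue under $(I^c,p^c)$, and give the others no spectrum. Put $\lambda=2\ln(9N)$. For $i\in A$, let $\xi_i=\frac12+E_i$, where the $E_i$ are independent exponential variables of rate $\lambda$. Let $G$ be the event that all $\xi_i\le1$. Then $\Pr(G^c)\le Ne^{-\lambda/2}=1/9$.

On $G$, choose $I_i\le I_i^c$ such that
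$$t_i(I_i)=t_i(I_i^c)+(1-\xi_i)p_i^c .$$
This is possible by continuity, since $t_i(0)=\infty$. Put $\hat p_i=\eta p_i^c/\lambda$.

Fix an EU that subscribes to SP$_k$, with $k\in A$, under the given plan. For $i\in A$ and every $\xi$, define
$$b_i=v_i-x_it_i(I_i^c),\qquad U_i=b_i-x_i(1-\xi_i)p_i^c,\qquad U_0=0 .$$
On $G$, $U_i$ is the utility from SP$_i$ at fee zero. We have $U_k\ge b_k-p_k^c/2>0$, and the $U_i$ with $i\in A$ are independent and have densities. So, almost surely, a unique SP maximizes $U$. Call it the *winner*.

Say that SP$_j$ *wins clearly* if $U_j-x_jp_j^c/\lambda>U_l$ for all $l\in A\cup\{0\}$ with $l\ne j$. Given the other shifts, SP$_j$ wins when $\xi_j$ exceeds some threshold $s$, and it wins clearly when $\xi_j>s+1/\lambda$. For every real $s$,
$$\Pr(\xi_j>s+1/\lambda)\ge e^{-1}\Pr(\xi_j>s).$$
Summing over $j$ shows that there is a clear winner with probability at least $1/e$. With probability at least $1/e-1/9>1/4$, there is a clear winner and $G$ holds.

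On $G$, the winner $j$ satisfies $b_j\ge U_j\ge U_k\ge b_k-p_k^c/2$. The EU's original choice gives $b_k-p_k^c\ge b_j-p_j^c$. Therefore $p_j^c\ge p_k^c/2$.

On $G$, an SP that charges $\hat p_j$ attracts every EU that it wins clearly, whatever nonnegative fees the others charge. Let $r_j$ be $\hat p_j$ times the mass of these EUs, and put $r_j=0$ outside $A$. Integrating over the EUs gives
$$\mathbb E\Big[\mathbf 1_G\sum_jr_j\Big]\ge\frac14\cdot\frac{\eta}{2\lambda}\,R=\frac{\eta R}{16\ln(9N)} .$$
Some $\xi\in G$ achieves at least this value, and it defines the required allocation.

**Part 2.** Use the population of Appendix B with $\sigma=1$. Let $t_i(I_i)=1/I_i$ and $M=20N$. For an SP with spectrum, (5) gives
$$\frac{\partial\ln(p_in_i)}{\partial p_i}=\frac1{p_i}-(1-n_i)\le\frac1{p_i}-\frac1{1+e^{-p_i}} .$$
This is negative for $p_i\ge4/3$. Higher fees are thus strictly dominated, and every equilibrium has total revenue at most $4/3$.

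The cartel can split the spectrum equally and charge $\ln N-1/20$. Half of the EUs then subscribe, and the revenue is at least $\frac49\ln N$ for $N\ge2$. The ratio is at most $3/\ln N$. ∎

## Appendix D: Proof of Theorem 5

Assume $R^\circ>0$, and let $(P,n)$ attain it. Raising to $\infty$ the prices of SPs that earn nothing does not disturb the choices of paying EUs. We may therefore assume that every finite $P_i$ is positive. Let SP$_j$ have the lowest price, and put
$$r=\frac{P_j}2\,\mu\Big(v_j\ge\frac{P_j}2\Big).$$

**Case 1: $r>R^\circ/8$.** Give all $L$ units to SP$_j$. Fix $0<\varepsilon<r-R^\circ/8$, and let $L$ be so large that $t_j(1/L)<\varepsilon$. At the fee $P_j/2-\varepsilon$, SP$_j$ attracts every EU with $v_j\ge P_j/2$. Its equilibrium revenue is therefore at least $r-\varepsilon>R^\circ/8$.

**Case 2: $r\le R^\circ/8$.** Put $P_j'=0$ and $P_i'=P_i/2$ for $i\ne j$, and take $n'\in D(P')$. Consider an EU that selects SP$_k$ at $P$ and option $l$ at $P'$. Adding the inequalities that express these two choices gives
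$$P_l-P_l'\ \ge\ P_k-P_k'\ \ge\ P_k/2\ >\ 0 .$$
So $l\ne0$. There are two possibilities.

- If $l\ne j$, the EU now pays $P_l'=P_l-P_l'\ge P_k/2$.
- If $l=j$, then $P_k\le2P_j$, and $v_j\ge v_k-P_k'\ge P_k-P_k'\ge P_j/2$.

At $P$, the EUs of the second kind paid at most $2P_j\,\mu(v_j\ge P_j/2)=4r\le R^\circ/2$ in total. The EUs of the first kind therefore paid at least $R^\circ/2$, and so
$$\sum_iP_i'n_i'\ge R^\circ/4 .$$

Apply Theorem 1 to $(P',n')$, and let $L_1$ be the total spectrum that (3) assigns to the sellers. Since $P_j'=0$, Theorem 1 allows SP$_j$ to hold the remaining $L-L_1$ units. Every equilibrium then has expected total revenue at least $\alpha R^\circ/4\ge R^\circ/8$. ∎
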